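\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\usepackage{a4wide}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gh}{\Gamma(\tfrac12)}

\title[Poisson control with storable signals]{Two-sided Poisson control of linear diffusions with storable signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider discounted two-sided control of a linear diffusion when each intervention consumes one signal of a Poisson process with rate $\lambda$, and up to $n$ unused signals can be stored. The case $n=0$ is the usual Poisson constraint. We assume smoothness and growth conditions, that the singular problem has a non-degenerate two-barrier solution, and that the process starts between the barriers with an empty store. For large $\lambda$ we show that the loss relative to singular control is of exact order $1/(\lambda(n+1))+1/\lambda^2$, uniformly in $0\le n\le\infty$. When $n\to\infty$ and $n/\lambda\to0$, we find the sharp constant and policies that come arbitrarily close to it. The constant is an explicit combination of the minimal $r$-excessive functions times the universal number $9T_*/32$, where $T_*$ is the blow-up time of an Abel integral equation with exponent $3/2$.

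\smallskip
\noindent \textup{2020} \textit{Mathematics Subject Classification}: \textup{93E20, 60J60, 45D05}
\end{abstract}

\maketitle

\section{Introduction}

In a two-sided singular control problem a decision maker collects a running payoff from a diffusion and may at any time raise or lower its state at given unit prices. Partially reversible investment is the standard example \cite{GuoPham}. Under natural conditions the optimal policy reflects the diffusion at two barriers $a<b$, see \cite{Matomaki}. Such a policy acts infinitely often.

In Poisson control problems, introduced by Wang \cite{Wang}, the decision maker may act only when an independent Poisson process with rate $\lambda$ gives a signal. One-sided problems for linear diffusions are solved in \cite{Lempa,LS1}, and the two-sided problem is treated by Saarinen \cite{Saarinen}. L\'evy dynamics and more general signals are considered in \cite{NobaYamazaki} and \cite{MenaldiRobin}. Convergence to the singular problem as $\lambda\to\infty$ is studied in \cite{Wang,LS2,NobaYamazaki,Saarinen}. In all these models a signal is either used at once or lost.

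Saarinen observes that the Poisson constraint affects the optimal policy much as a fixed transaction cost does, though for a different reason. A fixed cost limits the \emph{number} of interventions (cf.\ \cite{HST}), whereas the Poisson constraint also dictates their \emph{times}. Which of these two restrictions causes the loss of value, and how much freedom is needed to remove the second one? We make the question precise by letting the decision maker keep up to $n$ unused signals in a store, which serves both directions of control. The supply of interventions does not depend on $n$. Only the freedom to time them does.

Let $V$ be the singular value and $V_{\lambda,n}$ the value with an initially empty store of capacity $n$. We impose smoothness and growth conditions on the data (Assumption \ref{A1}) and suppose that the singular problem has a non-degenerate two-barrier solution (Assumption \ref{A2}). For $a<x<b$ and large $\lambda$, Proposition \ref{P1} gives
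\begin{equation}\label{intro1}
V(x)-V_{\lambda,n}(x)\asymp\frac1{\lambda(n+1)}+\frac1{\lambda^2},
\qquad\text{uniformly in }0\le n\le\infty .
\end{equation}
Thus all but a fraction $O(1/\lambda)$ of the loss under the Poisson constraint is due to timing, and a store of size proportional to $\lambda$ is necessary and sufficient for the best order $\lambda^{-2}$. Proposition \ref{P2} shows that, if $n\to\infty$ and $n/\lambda\to0$, then
\begin{equation}\label{intro2}
V(x)-V_{\lambda,n}(x)\sim\frac{9T_*}{32}\,\frac{\Lambda(x)}{n\lambda}.
\end{equation}
The function $\Lambda$ is explicit, see \eqref{Lambda}. The number $T_*$ does not depend on the model. It is the blow-up time of the solution of
\begin{equation}\label{volterra}
f(t)=1+\frac1{\Gh}\int_0^t\frac{f(s)^{3/2}}{\sqrt{t-s}}\,ds .
\end{equation}
A discretization of this equation tells how the impulses should grow as the store empties.

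The orders have a heuristic explanation. Reflection comes in bursts. The store refills in time $n/\lambda$, and a burst of that length requires a displacement of order $\sqrt{n/\lambda}$. Dividing it among $n$ signals gives impulses of size $\delta\approx(n\lambda)^{-1/2}$, and by smooth fit the loss per unit of displacement is of order $\delta^2$. The supply of signals prevents $\delta$ from being much smaller than $1/\lambda$.

The dynamics of the store are familiar from energy harvesting sensors. Threshold policies depending on the battery level are shown to be optimal for remote estimation in \cite{Nayyar}, and for the age of information under Poisson energy arrivals in \cite{Bacinoglu}. For the average age, the battery changes only the constant in front of $1/\lambda$, whereas here it changes the order. We have not found the control problem with storage, or the asymptotics \eqref{intro1} and \eqref{intro2}, in the literature. We claim no novelty for the order $1/\lambda$ at $n=0$, which is included for comparison (cf.\ \cite{Wang}). The proofs use sub- and supersolutions built around an unconstrained value function, an idea taken from the theory of small transaction costs \cite{SonerTouzi,AMS}. Blow-up for equations like \eqref{volterra} is classical \cite{RLO}, and our discretization is a convolution quadrature of the kind studied in \cite{Lubich}.

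Section 2 formulates the problem. Section 3 contains estimates for the reflected diffusion and for \eqref{volterra}. In Section 4 we construct candidate functions and prove two verification lemmas. The main results are proved in Section 5, and Section 6 gives an example.

\section{Dynamics and problem setting}

Let $W$ be a Wiener process and $N$ an independent Poisson process with rate $\lambda\ge1$, both relative to a filtration satisfying the usual conditions. The uncontrolled state solves
\[
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x,
\]
on $\R_+=(0,\infty)$. Its generator is $\A=\frac12\sigma^2\frac{d^2}{dx^2}+\mu\frac d{dx}$, its scale density is $S'$, and its speed density is $m'=2/(\sigma^2S')$. Fix a discount rate $r>0$, and let $\psi_r$ and $\varphi_r$ be the increasing and decreasing minimal $r$-excessive functions \cite{BS}. The running payoff is $\pi$. Lowering the state earns $\gamma_d$ per unit and raising it costs $\gamma_u$ per unit. Put
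\[
\theta_i(x)=\pi(x)+\gamma_i(\mu(x)-rx),\qquad i\in\{u,d\}.
\]

\begin{assumption}\label{A1}
\leavevmode
\begin{enumerate}[(i)]
\item $\mu,\sigma\in C^1(\R_+)$ have bounded derivatives, $\sigma>0$, $\sup\mu'<r$, and both boundaries are natural.
\item $\pi\in C^1(\R_+)$ is non-negative and non-decreasing, and $\pi'$ is bounded on $[1,\infty)$.
\item $0<\gamma_d<\gamma_u$.
\end{enumerate}
\end{assumption}

Let $V$ be the value of the singular problem, in which control may be exerted at all times.

\begin{assumption}\label{A2}
We have $V\in C^2(\R_+)$, and there are $0<a<b<\infty$ such that
\begin{enumerate}[(i)]
\item $(\A-r)V+\pi=0$ and $\gamma_d<V'<\gamma_u$ on $(a,b)$,
\item $V'=\gamma_u$ and $\theta_u'>0$ on $(0,a]$,
\item $V'=\gamma_d$ and $\theta_d'<0$ on $[b,\infty)$.
\end{enumerate}
\end{assumption}

Solutions of this form are obtained in \cite{Matomaki} from shape conditions on $\theta_u$ and $\theta_d$. We use nothing else about the singular problem. Both assumptions are in force throughout. The letter $C$ denotes positive constants that depend only on $\mu,\sigma,\pi,r,\gamma_u,\gamma_d$.

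Fix a capacity $n\in\{0,1,\dots,\infty\}$. A policy $\zeta$ consists of stopping times $\tau_1\le\tau_2\le\cdots\le\infty$ and $\mathcal F_{\tau_j}$-measurable real impulses $\xi_j$. The $j$th intervention moves the controlled state $X^\zeta$ from its current value $y_j$ to $y_j+\xi_j$. Between interventions $X^\zeta$ follows the uncontrolled dynamics. The \emph{stock} $Z$ starts from $0$. It rises by one at each jump of $N$ and falls by one at each intervention, and a signal may be used at the instant it arrives. If the stock equals $n+1$ after the interventions of that instant, one signal is discarded. The policy is admissible if $Z\ge0$, $X^\zeta$ stays in $\R_+$, and $\E_x\sum_je^{-r\tau_j}\xi_j^+<\infty$. Define
\[
J(x,\zeta)=\E_x\bigg[\int_0^\infty e^{-rt}\pi(X^\zeta_t)\,dt+\sum_je^{-r\tau_j}(\gamma_d\xi_j^--\gamma_u\xi_j^+)\bigg],
\qquad V_{\lambda,n}(x)=\sup_\zeta J(x,\zeta),
\]
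with the supremum over admissible policies. For $n=0$ this is the constraint of \cite{Saarinen}. A larger capacity gives a pathwise larger stock, so $V_{\lambda,n}$ is non-decreasing in $n$.

We end the section by writing the loss as a sum of non-negative terms. Let
\[
\ell=-(\A-r)V-\pi,\qquad
\Xi(x,y)=\begin{cases}\int_y^x(V'(z)-\gamma_d)\,dz,&y\le x,\\[2pt]
\int_x^y(\gamma_u-V'(z))\,dz,&y>x.\end{cases}
\]
Then $\Xi\ge0$. Moreover $\ell=0$ on $[a,b]$, $\ell=\theta_u(a)-\theta_u$ on $(0,a]$, and $\ell=\theta_d(b)-\theta_d$ on $[b,\infty)$. Hence $\ell$ increases as we move away from $[a,b]$, and
\begin{equation}\label{ellbound}
0\le\ell(x)\le C\operatorname{dist}(x,[a,b]).
\end{equation}

\begin{lemma}\label{Lloss}
For every admissible policy, $V(x)-J(x,\zeta)=\E_x[\mathcal L_\infty]$, where
\[
\mathcal L_t=\int_0^te^{-rs}\ell(X^\zeta_s)\,ds+\sum_{\tau_j\le t}e^{-r\tau_j}\,\Xi(y_j,y_j+\xi_j).
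\]
\end{lemma}

\begin{proof}
We have $\mu(x)-rx\le C-x/C$. It\^o's formula for the non-negative process $e^{-rt}X^\zeta_t$, with localization, shows that $\E_x\int_0^\infty e^{-rt}X_t^\zeta\,dt$ and $\E_x\sum_je^{-r\tau_j}\xi_j^-$ are finite. Since $\mu$ and $\sigma$ grow at most linearly, the Burkholder--Davis--Gundy inequality, applied on successive short intervals, gives $\E_x\sup_{s\le t}X_s^\zeta<\infty$. As $V'$ is bounded, the stochastic integral in It\^o's formula for $e^{-rt}V(X^\zeta_t)$ is a martingale. Take expectations in that formula and let $t\to\infty$ along a sequence on which $\E_x[e^{-rt}X^\zeta_t]\to0$.
\end{proof}

\section{Auxiliary results}

Write $x_u=a$, $x_d=b$ and
\[
\kappa_u=\theta_u'(a)>0,\qquad \kappa_d=-\theta_d'(b)>0,\qquad
\sigma_i=\sigma(x_i),\qquad q_i=\kappa_i/\sigma_i^2 .
\]
The equation for $V$ shows that $V\in C^3[a,b]$. Differentiating it and using $V''(b)=0$ gives $V'''(b-)=2q_d$. Therefore, as $s\downarrow0$,
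\begin{equation}\label{expansion}
V'(b-s)-\gamma_d=(1+o(1))\,q_ds^2,\qquad \ell(b+s)=(1+o(1))\,\kappa_ds .
\end{equation}
With Assumption \ref{A2} this also gives $V'(b-s)-\gamma_d\ge s^2/C$ for $0\le s<b$. The mirror images of these statements hold at $a$.

Let $\bar X$ be the diffusion reflected in $[a,b]$,
\[
d\bar X_t=\mu(\bar X_t)\,dt+\sigma(\bar X_t)\,dW_t+dL^u_t-dL^d_t,
\]
and put $A=\kappa_uL^u+\kappa_dL^d$. The function $\Lambda(x)=\E_x\int_0^\infty e^{-rt}dA_t$ solves $(\A-r)\Lambda=0$ with $\Lambda'(a)=-\kappa_u$ and $\Lambda'(b)=\kappa_d$. Thus
\begin{equation}\label{Lambda}
\Lambda(x)=\frac{\kappa_d[\psi_r'(a)\varphi_r(x)-\varphi_r'(a)\psi_r(x)]+\kappa_u[\psi_r'(b)\varphi_r(x)-\varphi_r'(b)\psi_r(x)]}{\psi_r'(a)\varphi_r'(b)-\varphi_r'(a)\psi_r'(b)} .
\end{equation}

\begin{lemma}\label{LG}
For $x\in[a,b]$ the measure $e^{-rt}\E_x[dA_t]$ has a positive density $G(t,x)$, and
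\begin{enumerate}[(i)]
\item $G(t,x)\le Ct^{-1/2}$ for all $t>0$,
\item $G(t,x_i)\ge t^{-1/2}/C$ for $t\le1$, and $\sqrt t\,G(t,x_i)\to\kappa_i\sigma_i/(\sqrt2\,\Gh)$ as $t\downarrow0$,
\item $\Lambda_1(x):=\int_0^\infty t^{-1}G(t,x)\,dt<\infty$ for $a<x<b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathfrak p$ be the transition density of $\bar X$ with respect to Lebesgue measure. Then $\E_x[dL_t^i]=\frac12\sigma_i^2\mathfrak p(t,x,x_i)\,dt$. Indeed, the Laplace transforms of both sides solve $(\A-s)v=0$, with outward derivative one at $x_i$ and zero at the other endpoint. Hence
\[
G(t,x)=\tfrac12e^{-rt}\sum_{i\in\{u,d\}}\kappa_i\sigma_i^2\,\mathfrak p(t,x,x_i).
\]
The map $x\mapsto\int_a^xdz/\sigma(z)$ turns $\bar X$ into a reflected diffusion on an interval $[0,l]$ with unit volatility and drift bounded by some $M$. Extend the drift to an odd $2l$-periodic function, and let $\mathfrak q$ be the transition density of the resulting diffusion on $\R$. Folding the line onto $[0,l]$ recovers the reflected diffusion, whose density is therefore
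\[
\sum_{j\in\mathbb Z}\big[\mathfrak q(t,y,2jl+y')+\mathfrak q(t,y,2jl-y')\big].
\]
Let $\mathfrak n$ be the standard normal density. For any measurable drift bounded by $M$, Qian and Zheng \cite{QZ} prove that
\[
\int_{|y-y'|/\sqrt t}^\infty z\,\mathfrak n(z+M\sqrt t)\,dz\le\sqrt t\,\mathfrak q(t,y,y')\le\int_{|y-y'|/\sqrt t}^\infty z\,\mathfrak n(z-M\sqrt t)\,dz .
\]
It follows that $\mathfrak p>0$ and that, for $t\le1$,
\[
\mathfrak p(t,x,x')\le Ct^{-1/2}e^{-(x-x')^2/(Ct)},\qquad \mathfrak p(t,x_i,x_i)\ge t^{-1/2}/C .
\]
At an endpoint exactly two terms of the sum are on the diagonal, so $\sqrt t\,\mathfrak p(t,x_i,x_i)\to2\mathfrak n(0)/\sigma_i$. For $t\ge1$ the Chapman--Kolmogorov equation gives $\mathfrak p\le C$. These facts imply (i)--(iii).
\end{proof}

We next split $\Lambda$ according to the number of signals received. For $j\ge0$ let
\[
g_j(x)=\int_0^\infty\mathbb P(N_t=j)\,G(t,x)\,dt,\qquad
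\alpha_j=\frac{\Gamma(j+\frac12)}{\Gh\,j!}.
\]
The $\alpha_j$ are the Taylor coefficients of $(1-z)^{-1/2}$. They decrease, and $\sqrt j\,\alpha_j\to1/\Gh$.

\begin{lemma}\label{Lg}
We have $g_j(x)\le C(\lambda(j+1))^{-1/2}$ on $[a,b]$ and $g_0(x_i)\ge\lambda^{-1/2}/C$. Moreover, uniformly as $(j+1)/\lambda\to0$,
\[
g_j(x_i)=(1+o(1))\,\frac{\kappa_i\sigma_i}{\sqrt{2\lambda}}\,\alpha_j .
\]
\end{lemma}

\begin{proof}
Let $Y$ have the gamma distribution with shape $j+\frac12$ and rate $\lambda$. Then
\[
g_j(x)=\Gh\,\alpha_j\lambda^{-1/2}\,\E\big[\sqrt Y\,G(Y,x)\big].
\]
Since $\E Y=(j+\frac12)/\lambda$, the claims follow from Lemma \ref{LG} and Markov's inequality.
\end{proof}

We turn to \eqref{volterra}. By the contraction principle it has a unique maximal continuous solution $f\ge1$ on an interval $[0,T_*)$, and $f$ is unbounded if $T_*<\infty$. The Picard iterates starting from $1$ are non-decreasing functions that increase to $f$, so $f$ is non-decreasing. For $t\le T<T_*$ we have
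\[
f(t)\ge1+\frac{1}{\Gh\sqrt T}\int_0^tf(s)^{3/2}ds .
\]
Comparison with the corresponding differential equation gives $T<2\Gh\sqrt T$. Hence $0<T_*<\infty$. For a step $h>0$ define
\begin{equation}\label{scheme}
f_0=1,\qquad f_{m+1}=1+\sqrt h\sum_{j=0}^m\alpha_jf_{m-j}^{3/2}.
\end{equation}

\begin{lemma}\label{Lf}
The sequence $(f_m)$ is increasing and
\begin{equation}\label{identity}
\sum_{j=0}^m\alpha_j(f_{m-j+1}-f_{m-j})=\sqrt h\,f_m^{3/2}.
\end{equation}
In particular $f_{m+1}-f_m\le\sqrt h\,f_m^{3/2}$. Furthermore,
\begin{enumerate}[(i)]
\item $f_m\le f(mh)$ whenever $mh<T_*$,
\item if $T>T_*$, then $f_{\lfloor T/h\rfloor}\to\infty$ as $h\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity follows by induction. In formal power series \eqref{scheme} reads
\[
\sum_m(f_{m+1}-1)z^m=\sqrt h\,(1-z)^{-1/2}\sum_mf_m^{3/2}z^m .
\]
Multiplying by $(1-z)^{1/2}=(1-z)^{-1/2}(1-z)$ gives \eqref{identity}.

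(i) By log-convexity of the gamma function,
\[
\sqrt h\sum_{j=0}^m\alpha_j=\sqrt h\,\frac{\Gamma(m+\frac32)}{\Gamma(\frac32)\,m!}\le\frac{2\sqrt{(m+1)h}}{\Gh}=\int_0^{(m+1)h}\frac{ds}{\Gh\sqrt s}.
\]
Suppose that the claim holds up to $m$ and that $(m+1)h<T_*$. As $f((m-j)h)$ is non-increasing in $j$, summation by parts gives
\[
f_{m+1}\le1+\sum_{j=0}^m\int_{jh}^{(j+1)h}\frac{f((m-j)h)^{3/2}}{\Gh\sqrt s}\,ds
\le1+\int_0^{(m+1)h}\frac{f((m+1)h-s)^{3/2}}{\Gh\sqrt s}\,ds .
\]
The right-hand side is $f((m+1)h)$.

(ii) Otherwise the monotone functions $F_h(t)=f_{\lfloor t/h\rfloor}$ are uniformly bounded on $[0,T]$ along a sequence $h\to0$. By Helly's theorem we may assume that they converge pointwise. With $t_h=h\lfloor t/h\rfloor$ and $\beta_h(s)=h^{-1/2}\alpha_{\lfloor s/h\rfloor}$, equation \eqref{scheme} becomes
\[
F_h(t)=1+\int_0^{t_h}\beta_h(t_h-s)F_h(s)^{3/2}ds .
\]
The kernels $\beta_h$ are bounded by $Cs^{-1/2}$ and converge to $s^{-1/2}/\Gh$, hence they converge in $L^1(0,T)$. The limit of $F_h$ is therefore a bounded solution of \eqref{volterra} on $[0,T]$. Such a solution is continuous, which contradicts $T>T_*$.
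\end{proof}

\section{Bounds for the value}

\subsection{The candidate functions}

A \emph{profile} is a non-negative non-increasing sequence $D=(D_k)_{k\ge0}$. One may think of $\kappa_iD_k$ as the marginal loss per unit of displacement at $x_i$ when the stock is $k$. For $x\in[a,b]$ define
\[
w_k(x)=\E_x\int_0^\infty e^{-rt}D_{k+N_t}\,dA_t=\sum_{j\ge0}D_{k+j}\,g_j(x).
\]
For $k\ge1$ put $\Delta_k=D_{k-1}-D_k$ and
\begin{equation}\label{pk}
p_k=w_{k-1}-w_k=\sum_{j\ge0}\Delta_{k+j}\,g_j\ge0 .
\end{equation}
This plays the role of the price of the $k$th signal. Let $\|\cdot\|$ be the supremum norm on $[a,b]$.

\begin{lemma}\label{Lw}
For every profile the following hold, together with the mirror images of (ii) and (iii) at $a$.
\begin{enumerate}[(i)]
\item $w_k\in C^2[a,b]$, $(\A-r)w_k=\lambda p_{k+1}$, $w_k'(a)=-\kappa_uD_k$ and $w_k'(b)=\kappa_dD_k$.
\item $0\le w_k\le CD_k$, and for $0\le s\le b-a$,
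\[
\kappa_dD_k-Cs\,(D_k+\lambda\|p_{k+1}\|)\le w_k'(b-s)\le\kappa_dD_k(1+Cs).
\]
\item $p_k(b-s)\ge e^{-C\sqrt\lambda\,s}p_k(b)$ for $0\le s\le b-a$.
\item If $D_k\le d_1+d_2/(k+1)$ for all $k$, with $d_1,d_2\ge0$, then $w_0\le d_1\Lambda+d_2\Lambda_1/\lambda$ on $(a,b)$.
\item If $\Delta_k\le B/(\lambda k(k+1))$ for all $k\ge1$, then $\|p_k\|\le CB(\lambda(k+1))^{-3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Conditioning on the first signal gives $w_k=D_kg_0+\lambda\bar R_{r+\lambda}w_{k+1}$, where $\bar R$ is the resolvent of $\bar X$. Here $(\A-r-\lambda)g_0=0$, $g_0'(a)=-\kappa_u$ and $g_0'(b)=\kappa_d$. The resolvent term has zero derivative at both endpoints. The claim follows.

(ii) Clearly $0\le w_k\le D_k\Lambda$. By (i), $(w_k'/S')'=m'(rw_k+\lambda p_{k+1})\ge0$. Hence $w_k'/S'$ lies between its values at $a$ and $b$. This gives the upper bound and $|w_k'|\le CD_k$. The equation then gives $|w_k''|\le C(D_k+\lambda\|p_{k+1}\|)$, and the lower bound follows.

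(iii) Let $\tau$ be the hitting time of $b$ by $\bar X$. Since $p_k(x)=\E_x\int_0^\infty e^{-rt}\Delta_{k+N_t}dA_t$, the strong Markov property on $\{N_\tau=0\}$ gives $p_k(x)\ge\E_x[e^{-(r+\lambda)\tau}]\,p_k(b)$. For large $C$ the function $v(x)=e^{-C\sqrt\lambda(b-x)}$ satisfies $(\A-r-\lambda)v\ge0$ and $v'(a)>0$. It\^o's formula yields $v(x)\le\E_x[e^{-(r+\lambda)\tau}]$.

(iv) Use $\E[1/(N_t+1)]\le1/(\lambda t)$.

(v) Use \eqref{pk}, Lemma \ref{Lg} and $\sum_{j\ge0}(k+j)^{-2}(j+1)^{-1/2}\le C(k+1)^{-3/2}$.
\end{proof}

We now extend $w_k$ to $\R_+$. Let $D$ be a positive profile with $D_0$ small, fix $\omega\in(-\frac12,\frac12)$, and set $\delta^i_k=\sigma_i\sqrt{D_k}$. Let $U_k$ be the continuous function that equals $w_k$ on $[a,b]$ and whose outward derivative at distance $s>0$ outside $x_i$ is
\begin{equation}\label{extension}
q_i\,(\delta_k^i+s)\big(\delta_k^i-(1-\omega)s\big)^+ .
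\end{equation}
Since $q_i(\delta^i_k)^2=\kappa_iD_k$, the function $U_k$ is $C^1$ and piecewise $C^2$. It is non-negative. Since \eqref{extension} increases with $\delta_k^i$, we have $U_{k+1}\le U_k$.

For the rest of this section we calculate at $b$ and write $\kappa,q,\delta_k$ for $\kappa_d,q_d,\delta_k^d$. The calculations at $a$ are the mirror images. The function $U_k$ is constant on $[b+s_k,\infty)$, where $s_k=\delta_k/(1-\omega)$, and
\begin{equation}\label{rise}
U_k(b+s_k)-U_k(b)=I(\omega)\,q\delta_k^3,\qquad q\delta_k^3=\kappa\sigma_dD_k^{3/2}.
\end{equation}
Here $I(\omega)=\int_0^\infty(1+v)(1-(1-\omega)v)^+dv$ is continuous and $I(0)=\frac23$.

For $0<s<s_k$ we have $U_k''(b+s)=q(\omega\delta_k-2(1-\omega)s)$, while $U_k$ and $U_k'$ are $O(\delta_k^2)$. By \eqref{expansion},
\begin{equation}\label{layer}
\big((\A-r)U_k+\ell\big)(b+s)=\kappa\omega\big(\tfrac12\delta_k+s\big)+o(\delta_k),\qquad0<s<s_k .
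\end{equation}
In this section $o(\cdot)$ refers to $D_0\to0$ and is uniform in $k$, $\lambda$ and the profile.

\subsection{Verification}

Define
\[
\mathcal G_k=(\A-r)U_k+\lambda(U_{k+1}-U_k)+\ell,\qquad
\mathcal J_k(x,y)=U_{k-1}(y)+\Xi(x,y)-U_k(x).
\]
For an admissible policy, let $k_j$ be the stock just before the $j$th intervention, including a signal that has just arrived. Then $1\le k_j\le n+1$. It\^o's formula and compensation of $N$ give
\begin{equation}\label{ito}
\begin{aligned}
e^{-rt}U_{Z_t}(X^\zeta_t)+\mathcal L_t={}&U_0(x)+\int_0^te^{-rs}\mathcal G_{Z_s}(X_s^\zeta)\,ds+\sum_{\tau_j\le t}e^{-r\tau_j}\mathcal J_{k_j}(y_j,y_j+\xi_j)\\
&+\sum_{\text{discards at }s\le t}e^{-rs}(U_n-U_{n+1})(X^\zeta_s)+M_t,
\end{aligned}
\end{equation}
where $M$ is a local martingale with $M_0=0$. The process spends no time at the points where $U_k''$ fails to exist.

The next two lemmas say that the critical relation for a profile is $p_k(x_i)=\frac43\kappa_i\sigma_iD_k^{3/2}$.

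\begin{lemma}\label{Llower}
For every $\epsilon>0$ there is $\eta>0$ with the following property. Let $\lambda\ge1$ and $0\le n\le\infty$. Let $D$ be a positive profile with $\lambda D_0\le\eta$ such that, for all integers $1\le k\le n+1$ and both $i$,
\[
p_k(x_i)\ge\big(\tfrac43+\epsilon\big)\kappa_i\sigma_iD_{k-1}^{3/2},\qquad
\lambda\|p_k\|\le\eta\sqrt{D_{k-1}} .
\]
Then $V-V_{\lambda,n}\ge w_0$ on $[a,b]$.
\end{lemma}

\begin{proof}
Fix $\omega\in(0,\frac12)$ with $I(\omega)\le\frac23+\frac\epsilon2$.

We first show that $\mathcal G_k\ge0$ for $0\le k\le n$. On $(a,b)$ we have $\mathcal G_k=0$. On $(b,b+s_k)$, formula \eqref{layer} gives $(\A-r)U_k+\ell\ge\kappa\omega\delta_k/4$ for small $\eta$. The same bound holds beyond $b+s_k$, where $(\A-r)U_k\ge-C\delta_k^2$ and $\ell\ge\ell(b+\delta_k)$. On the other hand, on $[b,\infty)$,
\[
\lambda(U_k-U_{k+1})\le\lambda p_{k+1}(b)+C\lambda\delta_k^3\le C\eta\,\delta_k .
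\]
Hence $\mathcal G_k\ge0$ for small $\eta$.

Next we show that $\mathcal J_k(x,y)\ge0$ for $1\le k\le n+1$. By symmetry let $y\le x$. Write $\delta=\delta_{k-1}$ and $H=U_{k-1}'-(V'-\gamma_d)$. We have $U_{k-1}'\le0$ on $(0,a]$, and $U'_{k-1}(b-s)\le q\delta^2(1+Cs)$ for $0\le s\le b-a$. Since $V'(b-s)-\gamma_d\ge s^2/C$, the inequality $H(b-s)>0$ forces $s\le C\delta$. In that range \eqref{expansion} applies. Consequently, for small $\eta$,
\begin{equation}\label{Hbound}
H\le0\ \text{ on }(0,b-2\delta],\qquad\int_0^bH^+\le\big(\tfrac23+\tfrac\epsilon2\big)q\delta^3 .
\end{equation}
If $x\ge b$, write
\[
\mathcal J_k(x,y)=p_k(b)-[U_k(x)-U_k(b)]-[U_{k-1}(b)-U_{k-1}(y)-\Xi(x,y)].
\]
The first bracket is at most $I(\omega)q\delta^3$. The second is non-positive if $y\ge b$ and equals $\int_y^bH$ if $y<b$. As $p_k(b)\ge(\frac43+\epsilon)q\delta^3$, we get $\mathcal J_k(x,y)\ge0$.

If $x<b$, then $\mathcal J_k(x,y)=(U_{k-1}-U_k)(x)-\int_y^xH$. For $x\le b-2\delta$ this is non-negative by \eqref{Hbound}. For $b-2\delta<x<b$, Lemma \ref{Lw}(iii) gives $p_k(x)\ge e^{-C\sqrt\eta}p_k(b)\ge\frac12p_k(b)$, and \eqref{Hbound} applies again.

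Finally, $U_n\ge U_{n+1}$, so discards contribute non-negative terms to \eqref{ito}. The functions $U_k$ and $\sigma U_k'$ are uniformly bounded, so $M$ is a martingale. Taking expectations and letting $t\to\infty$ gives $\E_x[\mathcal L_\infty]\ge U_0(x)$ for every admissible policy. Lemma \ref{Lloss} completes the proof.
\end{proof}

\begin{lemma}\label{Lupper}
There are $B_0,\lambda_1>0$, and for every $\epsilon>0$ there is $\eta>0$, with the following property. Let $\lambda\ge\lambda_1$ and $1\le n<\infty$. Let $D$ be a positive profile with $D_k=D_n$ for $k\ge n$ and
\begin{equation}\label{empty}
D_0\le\eta,\qquad D_0-D_1\ge\max\{B_0/\lambda,\,D_0/3\}.
\end{equation}
Suppose that each $k\in\{1,\dots,n\}$ satisfies one of the conditions
\begin{enumerate}
\item[(S)] $p_k(x_i)\le\frac12\kappa_i\sigma_iD_k^{3/2}$ for both $i$,
\item[(L)] $p_k(x_i)\le(\frac43-\epsilon)\kappa_i\sigma_iD_k^{3/2}$ for both $i$, and $\lambda\|p_k\|\le\eta\sqrt{D_k}$.
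\end{enumerate}
Then $V-V_{\lambda,n}\le w_0$ on $[a,b]$.
\end{lemma}

\begin{proof}
Fix $\omega\in(-\frac12,0)$ with $I(\omega)\ge\max\{\frac12,\frac23-\frac\epsilon2\}$. Use \eqref{extension} for $k\ge1$, but extend $w_0$ affinely to a $C^1$ function $U_0$. Note that $U_{n+1}=U_n$.

Consider the following policy. With stock $k\ge1$, intervene as soon as the state is at least $b+s_k$. Make a short move, to $b$, if (S) holds for $k$. Otherwise make a long move, to $b-\delta_k$. Act symmetrically at $a$. There are at most $N_t$ interventions up to time $t$, each of them ends in $[a,b]$ when $\eta$ is small, and upward impulses are bounded by $b$. The policy is therefore well defined and admissible.

Let $k\ge1$. In the region where the policy waits we have $\mathcal G_k\le0$ for small $\eta$. This follows from Lemma \ref{Lw}(i), from \eqref{layer} with $\omega<0$, and from $U_{k+1}\le U_k$.

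For $k=0$ we need $\mathcal G_0\le0$ on all of $\R_+$. On $(a,b)$ it holds with equality. Since $\mu'<r$ and $U_0(b+s)\ge\kappa D_0s$,
\[
(\A-r)U_0(b+s)\le\kappa D_0(\mu(b+s)-rs)\le CD_0,\qquad s>0 .
\]
Below $a$ the bound $CD_0$ holds because $\mu$ is bounded there. As $\omega<0$, we have $U_1'(b+s)\le\kappa D_1$. Using also $p_1\ge\Delta_1g_0$, Lemma \ref{Lg} and \eqref{empty}, we get
\[
\lambda(U_0-U_1)(b+s)\ge\lambda p_1(b)+\lambda\kappa\Delta_1s\ge\sqrt\lambda\,D_0/C+\kappa B_0s .
\]
By \eqref{ellbound}, $\mathcal G_0\le0$ if $\lambda_1$ and $B_0$ are large.

At an intervention from $x\ge b+s_k$ to $y\le b$, formula \eqref{rise} gives
\[
\mathcal J_k(x,y)=p_k(b)-I(\omega)q\delta_k^3-\int_y^b\big(w_{k-1}'-(V'-\gamma_d)\big).
\]
For a short move the integral vanishes and $\mathcal J_k\le0$ by (S). For a long move, Lemma \ref{Lw}(ii) and (L) give, for $0\le s\le\delta_k$,
\[
w_{k-1}'(b-s)\ge(\kappa-C\delta_k)D_{k-1}-C\delta_k\eta\sqrt{D_k}\ge(1-C\sqrt\eta)\,q\delta_k^2 .
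\]
By \eqref{expansion} the integral is at least $(\frac23-\frac\epsilon2)q\delta_k^3$ for small $\eta$. Again $\mathcal J_k\le0$.

Now \eqref{ito} yields $0\le\mathcal L_t\le U_0(x)+M_t$. So $M$ is a supermartingale and $\E_x[\mathcal L_\infty]\le U_0(x)$. Apply Lemma \ref{Lloss}.
\end{proof}

\section{Asymptotics}

\subsection{The order of the loss}

\begin{proposition}\label{P1}
Let Assumptions \ref{A1} and \ref{A2} hold. There is $\lambda_0$, and for each $x\in(a,b)$ there is $C_x<\infty$, such that
\[
\frac{C_x^{-1}}{\lambda\min\{n+1,\lambda\}}\le V(x)-V_{\lambda,n}(x)\le\frac{C_x}{\lambda\min\{n+1,\lambda\}}
\]
for all $\lambda\ge\lambda_0$ and all $0\le n\le\infty$.
\end{proposition}

\begin{proof}
\emph{Lower bound.} Put $\nu=\min\{n+1,\lambda\}$ and $\rho=e^{-1/\nu}$. Let $\iota=1$ if $n+1\le\lambda$ and $\iota=0$ otherwise. For a small $\beta>0$ take
\[
D_k=\frac\beta{\lambda\nu}(\iota+\rho^k).
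\]
Since $\E[\rho^{N_t}]=e^{-\lambda(1-\rho)t}$,
\[
p_k(x)=\frac\beta{\lambda\nu}\,\rho^{k-1}(1-\rho)\int_0^\infty e^{-\lambda(1-\rho)t}G(t,x)\,dt .
\]
Here $\frac1{2\nu}\le1-\rho\le\frac1\nu$, and so $\lambda(1-\rho)\ge\frac12$. By Lemma \ref{LG}(i) and (ii),
\[
\frac{\beta\rho^{k-1}}{C(\lambda\nu)^{3/2}}\le p_k(x_i)\le\|p_k\|\le\frac{C\beta\rho^{k-1}}{(\lambda\nu)^{3/2}} .
\]
For $1\le k\le n+1$ we have $\iota\le e\rho^{k-1}$. Hence $\beta\rho^{k-1}\le\lambda\nu D_{k-1}\le4\beta\rho^{k-1}$, and
\[
p_k(x_i)\ge\frac{D_{k-1}^{3/2}}{C\sqrt\beta},\qquad
\lambda\|p_k\|\le C\sqrt\beta\,\sqrt{D_{k-1}},\qquad\lambda D_0\le2\beta .
\]
Thus Lemma \ref{Llower} applies with $\epsilon=1$ for some $\beta$ independent of $\lambda$ and $n$. If $\iota=1$, then $w_0(x)\ge\beta\Lambda(x)/(\lambda\nu)$. If $\iota=0$, then $\nu=\lambda$ and $w_0(x)\ge\beta\lambda^{-2}\int_0^\infty e^{-t}G(t,x)\,dt$.

\emph{Upper bound.} For $1\le n<\infty$ take
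\[
D_k=\frac B{\lambda(\min\{k,n\}+1)} .
\]
By Lemma \ref{Lw}(v), $\|p_k\|\le CB^{-1/2}D_k^{3/2}$ for $1\le k\le n$. Fix $B\ge2B_0$ so large that (S) holds. Condition \eqref{empty} then holds for large $\lambda$, independently of $n$. Lemmas \ref{Lupper} and \ref{Lw}(iv) give
\[
V(x)-V_{\lambda,n}(x)\le\frac{B\Lambda(x)}{\lambda(n+1)}+\frac{B\Lambda_1(x)}{\lambda^2}.
\]
The case $n=\infty$ follows by monotonicity in $n$.

For $n=0$, move the state to the nearest point of $[a,b]$ at every signal. These moves have $\Xi=0$. Take a non-negative $\Psi\in C^2(\R_+)$ with slope $-1$ on $(0,a]$ and slope $1$ on $[b,\infty)$. The function $(\A-r)\Psi$ is bounded above, so after adding a constant to $\Psi$ it is non-positive. At each signal $\Psi(X^\zeta)$ drops by the distance of the state from $[a,b]$. By \eqref{ellbound}, the process $e^{-rt}B\Psi(X_t^\zeta)/\lambda+\mathcal L_t$ is a non-negative local supermartingale for a large constant $B$. Hence $\E_x[\mathcal L_\infty]\le B\Psi(x)/\lambda$.
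\end{proof}

\subsection{The sharp constant}

\begin{proposition}\label{P2}
Let Assumptions \ref{A1} and \ref{A2} hold and let $x\in(a,b)$. If $n\to\infty$ and $n/\lambda\to0$, then
\[
n\lambda\,\big(V(x)-V_{\lambda,n}(x)\big)\longrightarrow\frac{9T_*}{32}\,\Lambda(x),
\]
where $\Lambda$ is given by \eqref{Lambda} and $T_*$ is the blow-up time of \eqref{volterra}.
\end{proposition}

\begin{proof}
Here $o(1)$ refers to the limit in the statement and is uniform in $k$.

\emph{Lower bound.} Let $0<c<9T_*/32$ and choose $T$ with $32c/9<T<T_*$. Then $\sqrt{T/(2c)}>\frac43$. Use \eqref{scheme} with $h=T/(n+1)$ and put
\[
D_k=\frac c{\lambda(n+1)}\,f_{(n+1-k)^+}.
\]
By Lemma \ref{Lf}, $f_m\le f(T)$ for $m\le n+1$. Hence $\lambda D_0\to0$ and $1\le D_{k-1}/D_k\le1+\sqrt{hf(T)}\to1$. For $1\le k\le n+1$, identity \eqref{identity} with $m=n+1-k$ gives
\[
\sum_{j\ge0}\alpha_j\Delta_{k+j}=\frac{c\sqrt h}{\lambda(n+1)}\,f_m^{3/2}=\sqrt{T\lambda/c}\;D_k^{3/2}.
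\]
Only indices $j\le n$ contribute, and $(n+1)/\lambda\to0$. Therefore \eqref{pk} and Lemma \ref{Lg} give
\[
p_k(x_i)=(1+o(1))\sqrt{\frac T{2c}}\;\kappa_i\sigma_iD_k^{3/2},\qquad
\|p_k\|\le C\sqrt{T/c}\;D_k^{3/2}.
\]
So the hypotheses of Lemma \ref{Llower} eventually hold with any fixed positive $\epsilon<\sqrt{T/(2c)}-\frac43$. As $f_m\ge1$, we obtain
\[
V(x)-V_{\lambda,n}(x)\ge w_0(x)\ge\frac{c\,\Lambda(x)}{\lambda(n+1)} .
\]
Let $c\uparrow9T_*/32$.

\emph{Upper bound.} Let $c>9T_*/32$. Choose $T$ with $T_*<T<32c/9$ and $\vartheta\in(0,\frac12)$ with $(1-2\vartheta)T>T_*$. Now $\sqrt{T/(2c)}<\frac43$. We follow \eqref{scheme} from the full store downwards until it becomes large, and we keep the last $\vartheta n$ signals as a reserve.

Let $B\ge2B_0$ be a large constant, fixed below, and put $R=\max\{2,B/(c\vartheta)\}$. Use \eqref{scheme} with $h=T/n$, and let $m_R\ge1$ be the first index with $f_{m_R}\ge R$. By Lemma \ref{Lf}, for large $n$,
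\[
m_R\le(1-2\vartheta)n,\qquad R\le f_{m_R}\le2R .
\]
With $k_1=\lfloor\vartheta n\rfloor$, define $D=\hat D+\check D$ by
\begin{equation}\label{profile}
\hat D_k=\frac c{\lambda n}\,f_{\min\{(n-k)^+,\,m_R\}},\qquad
\check D_k=\frac B\lambda\Big(\frac1{k+1}-\frac1{k_1+1}\Big)^+ .
\end{equation}
Accordingly $\Delta_k=\hat\Delta_k+\check\Delta_k$ and $p_k=\hat p_k+\check p_k$. The profile is constant for $k\ge n$. For large $n$ we have $\Delta_1=B/(2\lambda)$ and $D_0\le3B/(2\lambda)$, so \eqref{empty} eventually holds.

Let $k_1<k\le n$. Then $\check D_k=0$ and $\check p_k=0$. Put $m=n-k$ and $\bar m=\min\{m,m_R-1\}$. Since the $\alpha_j$ decrease, \eqref{identity} gives
\[
\sum_{j\ge0}\alpha_j\hat\Delta_{k+j}=\frac c{\lambda n}\sum_{l=0}^{\bar m}\alpha_{m-l}(f_{l+1}-f_l)\le\frac{c\sqrt h}{\lambda n}\,f_{\bar m}^{3/2}\le\sqrt{T\lambda/c}\;D_k^{3/2}.
\]
By Lemma \ref{Lg},
\[
p_k(x_i)\le(1+o(1))\sqrt{\frac T{2c}}\;\kappa_i\sigma_iD_k^{3/2},\qquad
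\|p_k\|\le C\sqrt{T/c}\;D_k^{3/2}.
\]
Also $\lambda D_k\le2cR/n\to0$. Hence (L) eventually holds for all these $k$, with any fixed positive $\epsilon<\frac43-\sqrt{T/(2c)}$.

Let $1\le k\le k_1$. Then $n-k\ge m_R$, so
\[
\hat D_k=\hat D_0\ge\frac{cR}{\lambda n}\ge\frac B{\lambda\vartheta n}\ge\frac B{\lambda(k_1+1)},
\qquad\text{and hence}\qquad D_k\ge\frac B{\lambda(k+1)} .
\]
Lemma \ref{Lw}(v) gives $\|\check p_k\|\le CB^{-1/2}D_k^{3/2}$. Further, $\hat\Delta_{k+j}\ne0$ requires $j>n-m_R-k\ge\vartheta n$, and $\sum_j\hat\Delta_{k+j}\le\hat D_0$. By Lemma \ref{Lg},
\[
\|\hat p_k\|\le C(\lambda\vartheta n)^{-1/2}\hat D_0\le CB^{-1/2}\hat D_0^{3/2}\le CB^{-1/2}D_k^{3/2}.
\]
The constants $C$ do not depend on $B$, so we can fix $B$ such that (S) holds for all these $k$.

Thus Lemma \ref{Lupper} eventually applies. For every $k\ge0$,
\[
D_k\le\frac c{\lambda n}+\frac{2cR+B}{\lambda(k+1)} .
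\]
By Lemma \ref{Lw}(iv),
\[
n\lambda\,\big(V(x)-V_{\lambda,n}(x)\big)\le c\,\Lambda(x)+(2cR+B)\,\Lambda_1(x)\,\frac n\lambda .
\]
The last term tends to zero. Let $c\downarrow9T_*/32$.
\end{proof}

\begin{remark}
The upper bounds are constructive. For each $c>9T_*/32$, the policy in the proof of Lemma \ref{Lupper} with the profile \eqref{profile} loses at most $(c+o(1))\Lambda(x)/(n\lambda)$. A long move carries the state across the singular barrier $x_i$, to a distance $\sigma_i\sqrt{D_k}$ on the inner side. Measured in units of local volatility, the rule is the same at both barriers. The two barriers contribute additively to $\Lambda$, and both terms carry the same factor $9T_*/(32n\lambda)$, however unevenly the signals are divided between the two directions.
\end{remark}

\begin{remark}
When $n$ stays bounded, or $n/\lambda$ stays away from zero, we have determined the order of the loss but not its constant. We have also not determined the exactly optimal policy for fixed $\lambda$ and $n\ge1$.
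\end{remark}

\section{Illustration: geometric Brownian motion}

We take the example and the parameters of \cite{Saarinen}:
\[
\mu(x)=0.05x,\quad\sigma(x)=0.2x,\quad\pi(x)=x^{0.3},\quad r=0.15,\quad\gamma_u=5,\quad\gamma_d=4 .
\]
Assumption \ref{A1} is immediate. The singular problem is solved by two barriers with a $C^2$ value function \cite{GuoPham,Matomaki}. On $[a,b]$ the function $V''$ is a non-trivial combination of three distinct powers of $x$, so it has at most two zeros counted with multiplicity. These are $a$ and $b$. Hence $V''<0$ between them and $V'''(a+)<0<V'''(b-)$, that is, $\theta_u'(a)>0>\theta_d'(b)$. The functions $\theta_i(x)=x^{0.3}-0.1\gamma_ix$ are concave, so Assumption \ref{A2} holds.

The following values are numerical approximations and are not used in any proof. Substituting a series in powers of $\sqrt t$ into \eqref{volterra} gives
\[
f(t)\approx1+1.1284\,t^{1/2}+1.5\,t+2.0517\,t^{3/2}+2.8297\,t^2+3.9144\,t^{5/2}+\cdots .
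\]
The next three ratios of successive coefficients are $1.3852$, $1.3861$ and $1.3866$. This indicates that $T_*\approx0.52$ and $9T_*/32\approx0.146$. The smooth fit equations give $a\approx0.28$ and $b\approx0.83$, with $\kappa_u\approx0.22$, $\kappa_d\approx0.059$ and $\Lambda(0.5)\approx0.011$. In the regime of Proposition \ref{P2} the leading term is therefore
\[
V(0.5)-V_{\lambda,n}(0.5)\approx\frac{1.6\cdot10^{-3}}{n\lambda}.
\]
In that regime, doubling the capacity of the store reduces the loss, to leading order, by as much as doubling the rate of the signals.

\end{document}
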